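# Two Rows are not Enough: The Cost of Forging a Knowledge Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which displacements of a knowledge matrix an adversary can produce without moving the logits. The matrix has one row per class, and each row is a gradient×input saliency map. Consider a He-initialized ReLU network with $L$ hidden layers, large input dimension $d$, and width a large multiple of $d$. We prove that the $\ell_\infty$ perturbation needed to turn $k$ rows into a prescribed target, to precision $\eta$, has order
$$\frac{\eta^{-\max(k-2,\,0)}}{L}.$$
Above this radius every bounded target compatible with the row sums is attained, with all logits exactly unchanged. Below it a given target is not attained, even if the logits may move. So one or two saliency maps can be forged to any fixed precision by a perturbation of size $O(1/L)$, and each further row multiplies the radius by about $1/\eta$. The threshold at two rows comes from the Brownian roughness that wall crossings give the Jacobian. With many rows the matrix becomes rigid: for all perturbations simultaneously, the size of its displacement is an explicit function of the mask-Hamming distances. The results concern random networks and their posteriors on a limited number of examples. They establish that forgeries exist and give no algorithm for finding them.

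## 1 Introduction

A saliency map is read as a record of why a network made a prediction. This reading supposes that whoever supplies the input cannot choose the map.

Experiments say otherwise. Ghorbani et al. (2019) changed saliency maps substantially with imperceptible perturbations. Dombrowski et al. (2019) went further and steered a map close to an arbitrary picture while the output barely moved. The corresponding phenomenon for predictions, adversarial examples, has been proved in random networks. We know of no such proof for the steering of explanations, and of no theorem saying how much explanation can be steered at once.

The knowledge matrix makes the second question precise. Armenta (2026) shows that it arranges the germ of the network function, with one gradient×input row per class. That paper splits a displacement of the matrix into a part visible to the logits and an invisible part, and finds adversarial motion to be mostly invisible. It leaves open which invisible displacements are attainable, and it claims no application for the arrangement. We ask how many rows an adversary can dictate, and at what cost.

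A heuristic count predicts the answer. Wall crossings add up like the steps of a random walk, so a perturbation of relative size $r$ moves each row of the Jacobian by about $\sqrt{Lr}$. A cube of radius $\theta$ therefore contains about $(L\theta/\eta^2)^d$ cells on which the rows vary by $\eta$. On one cell, $k$ rows match a target with probability about $\eta^{kd}$. The expected number of matching cells is $(L\theta\,\eta^{k-2})^d$. The work lies in proving that this count is right for a correlated field, with constants independent of the dimension, at finite width, and for all targets at once.

Our contributions are these.

1. **Forgeries exist** (Theorem 3.2(i)). Within radius $O(\eta^{-(k-2)_+}/L)$, every admissible target for $k$ rows is attained to precision $\eta$, with all logits preserved exactly.
2. **The radius is sharp** (Theorem 3.2(ii)), in both depth and precision. Precision is free for one or two rows and has a price from the third row on.
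3. **The full matrix measures wall crossings** (Theorem 4.3). With many classes, the size of its displacement is determined by the masks, whatever the attack. This gives a formula for the coherence statistic of Armenta (2026).

A forgery in this paper changes the input and never the weights. Resistance to forgery means that the matrix cannot be *aimed*. It does not mean that the matrix stays still.

Section 2 reviews earlier work, Section 3 states the main theorem, and Section 4 develops the distance geometry. Sections 5 and 6 give the limitations and the conclusion. All proofs are in Appendix A.

## 2 Previous Work

The knowledge matrix comes from the quiver description of networks (Armenta and Jodoin, 2021) and was named by Leblanc et al. (2024). Armenta (2026) proves the germ identity and the decomposition into visible and invisible parts. That paper also conjectures that coherence decreases with the mask-Hamming distance at fixed perturbation size. We use its objects and questions.

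Dombrowski et al. (2019) bound the change of a gradient map along a level set in terms of curvature. This is an upper bound on motion and does not produce a prescribed map. Heo et al. (2019) and Anders et al. (2020) manipulate explanations by changing the model. Adversarial examples in random networks were established by Daniely and Schacham (2020), Bartlett et al. (2021), Montanari and Wu (2023), and, for convolutional networks, Daniely and Mehalel (2026). Those theorems change the sign of one output, and they come with efficient attacks. We work with the same kind of random network and prescribe $kd$ numbers using $d$ variables.

Balduzzi et al. (2017) observed that gradients resemble Brownian motion in shallow ReLU networks and white noise in deep ones. The limiting kernel is that of Cho and Saul (2009), and Di Lillo et al. (2024) study its spectrum at large depth. Buchanan et al. (2021) prove uniform concentration estimates for deep random ReLU networks, and Plan and Vershynin (2014) prove uniform estimates for Hamming distances in one layer. Proposition 4.2 is a simple estimate of that type. Products of mask overlaps appear in the path kernel of Lakshminarayanan and Singh (2020).

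Our probabilistic methods have classical sources. A Brownian field from $\mathbb R^d$ to $\mathbb R^m$ hits points exactly when $m<2d$; see Kahane (1985) and, for the critical case, Dalang et al. (2017). Their second-moment and conditioning arguments are made in fixed dimension and do not give a dimension-free radius. The expansion of a field on a band, and the use of many nearly orthogonal replicas to improve concentration, are ideas from spherical spin glasses (Subag, 2024). Lemma A.1 is the interpolation argument of Chatterjee (2005), which Peccati and Turchi (2023) extended to min–max statistics.

## 3 Two rows can be forged at any precision, and three cannot

This section fixes the model and states the main theorem.

The network has input dimension $d$, $C$ classes, and $L$ hidden layers of width $n=\lceil\alpha d\rceil$:
$$h_0(y)=y,\qquad h_\ell(y)=\mathrm{ReLU}\bigl(W_\ell h_{\ell-1}(y)\bigr),\qquad \Psi(y)=d^{-1/2}B\,h_L(y).$$
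All weights are independent. The entries of $W_\ell$ are $N(0,2/n)$ and those of $B\in\mathbb R^{C\times n}$ are $N(0,1)$. Up to positive rescalings of the layers, this is He initialization.

Let $D_\ell(y)$ be the diagonal mask of strictly positive pre-activations in layer $\ell$. Put
$$V(y)=D_L(y)W_L\cdots D_1(y)W_1,\qquad J(y)=d^{-1/2}B\,V(y).$$
Then $\Psi(y)=J(y)y$, and the knowledge matrix is
$$\mathrm M(y)=[\,J(y)\,\mathrm{diag}(y)\mid 0\,].$$
A subscript $k$ on $J$ or $\mathrm M$ selects the first $k$ rows. The clean input $x$ is any fixed vector with $\|x\|=\sqrt d$. In these units pixels and logits have order one, and each row of $J(x)$ has norm close to one.

An event is **overwhelming** if it has probability at least $1-e^{-cd}$ for all large $d$. Here $c>0$ may depend on all fixed parameters, including $\alpha$.

**Definition 3.1 (Forgery).** An input $y$ is an *$\eta$-forgery* of $T\in\mathbb R^{k\times d}$ at $x$ if $\Psi(y)=\Psi(x)$ and $\|J_k-T\|_F\le\eta$ on a neighborhood of $y$. The target $T$ is *admissible* if $\|Tx\|\le\eta\sqrt d/2$.

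At a forgery, $\mathrm M_k(y)$ is within $\eta\|y\|_\infty$ of $[\,T\,\mathrm{diag}(y)\mid0\,]$, the knowledge matrix of the linear model $T$. Conversely, the distance between these two matrices is at least $\min_i|y_i|\cdot\|J_k(y)-T\|_F$.

Admissibility reflects the row-sum identity. The logits have order one, so a row cannot have a large component along the input. The condition restricts one direction out of $d$.

**Theorem 3.2 (The forging radius).** *For every $k\ge1$ and $\tau>0$ there are constants $a,b>0$, depending only on $k$ and $\tau$, with the following property. Fix $L\ge1$, $C\ge k$, $0<\eta\le1/2$ and $\theta>0$, and put*
$$\theta_*=\frac{\eta^{-(k-2)_+}}{L}.$$
*Then both statements below hold for every sufficiently large $\alpha$.*

*(i) Suppose $b\,\theta_*\le\theta\le1$. With overwhelming probability, every admissible $T$ with $\|T\|_F\le\tau$ has an $\eta$-forgery $y$ with $\|y-x\|_\infty\le\theta$.*

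*(ii) Suppose $\theta\le a\,\theta_*$, and fix $T$ with $\|T\|_F\le\tau$. With overwhelming probability, $\|J_k(y)-T\|_F>\eta$ for every $y$ within angle $2\theta$ of $x$.*

For $\theta<1$, the inputs in (ii) include the cube in (i) and even the Euclidean ball of radius $\theta\sqrt d$. Part (ii) also places no condition on the logits. So the restriction to $\ell_\infty$ and the exact preservation of all $C$ logits together cost only a constant factor in radius.

For $k\le2$ the radius $b/L$ does not depend on the precision. For $k\ge3$ no radius serves all precisions. Indeed, taking $\theta=2$ shows that when $\eta^{k-2}\le a/(2L)$, a given target is missed by every nonzero input in $\mathbb R^d$.

Part (i) holds for all targets simultaneously, so the adversary may choose one after seeing the weights. The zero target erases the explanation. The next corollary is the experiment of Dombrowski et al. (2019).

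**Corollary 3.3 (Borrowing an explanation).** *Fix any other input $x'\ne0$ and take $\tau=2\sqrt k$ in Theorem 3.2(i). With overwhelming probability, some $y$ with $\|y-x\|_\infty\le\theta$ satisfies*
$$\Psi(y)=\Psi(x),\qquad \|J_k(y)-J_k(x')\|_F\le\eta .$$

Because the failure probabilities are exponentially small, the theorem survives some training.

**Corollary 3.4 (Posterior networks).** *Reweight the law of the weights by $\exp(-\sum_{i\le m}\ell_i)$, where the losses $\ell_i\ge0$ have mean at most $\bar\ell$ at initialization. There is $c>0$ such that Theorem 3.2 holds under the reweighted law whenever $m\bar\ell\le cd$.*

This covers the Bayesian posterior for squared or cross-entropy loss, on arbitrary normalized examples whose number is a small multiple of $d$.

## 4 Distance geometry under every attack

This section describes the geometry behind Theorem 3.2 and then applies it to the whole matrix.

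For inputs at angle $\varphi$, define angles $\varphi_\ell$ by $\varphi_0=\varphi$ and $\cos\varphi_{\ell+1}=\kappa(\cos\varphi_\ell)$, where
$$\kappa(\cos\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi}.$$
Let $F$ be the $L$-fold composite of $\kappa$. Since $\kappa'(\cos\varphi)=1-\varphi/\pi$,
$$\xi(\varphi):=F'(\cos\varphi)=\prod_{\ell<L}(1-\varphi_\ell/\pi).$$

**Lemma 4.1 (The limiting geometry).** *There is a map $\Phi$ from $\mathbb R^d\setminus\{0\}$ to a Hilbert space with $\langle\Phi(y),\Phi(y')\rangle=\|y\|\|y'\|F(\cos\varphi)$. Its directional derivatives at $y$ form a linear isometry $V_\infty(y)$. The matrix $\Sigma(y,y')=V_\infty(y)^*V_\infty(y')$ differs from $\xi(\varphi)I$ by a matrix of rank at most two, and*
$$1-\frac{L\varphi}{\pi}\le\xi(\varphi)\le\frac1{1+L\varphi/\pi^2},\qquad \|V_\infty(y)-V_\infty(y')\|_{\rm op}^2\le3L\varphi. \tag{1}$$

So the Jacobian has Brownian increments below the angle $1/L$ and decorrelates above it.

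Write $H_\ell(y,y')$ for the number of units of layer $\ell$ whose masks differ at $y$ and $y'$, and put $H=\sum_\ell H_\ell$.

**Proposition 4.2 (Finite width).** *There is $c=c(L)>0$ such that, for every large $\alpha$, with overwhelming probability all nonzero $y,y'$ and all $\ell$ satisfy*
$$\|V(y)^\top V(y')-\Sigma(y,y')\|_{\rm op}\le\alpha^{-c},\qquad \Bigl|\frac{H_\ell(y,y')}n-\frac{\varphi_{\ell-1}}\pi\Bigr|\le\alpha^{-c}.$$
*Moreover, $V$ always takes at most $(en/d)^{Ld}$ values.*

**Theorem 4.3 (The matrix counts crossings).** *There is an absolute constant $K$ with the following property. Fix $L$, $C$, $\theta>0$, a sufficiently large $\alpha$, and $T\in\mathbb R^{C\times d}$ with $\|T\|_F=1$. With overwhelming probability, every $y$ within angle $\theta$ of $x$ satisfies*
$$\left|\frac{\|J(y)-J(x)\|_F^2}{2C}-\Bigl(1-\prod_{\ell=1}^L\Bigl(1-\frac{H_\ell(x,y)}n\Bigr)\Bigr)\right|\le\frac{K\log(1+L\theta)}{\sqrt C}$$
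*and*
$$|\langle J(y)-J(x),T\rangle|\le K\sqrt{\log(1+L\theta)}.$$

Take $C$ large and an angle comparable to $\theta\le1/L$. The displacement then has norm of order $\sqrt{CL\theta}$. An attack can change that norm by a relative amount $O(C^{-1/2})$, and can give the displacement correlation at most $O(C^{-1/2})$ with a target fixed in advance.

Recall the coherence $A=(d_\Psi/d_M)^2$, where $d_\Psi=\|\Psi(y)-\Psi(x)\|$ and $d_M=\|\mathrm M(y)-\mathrm M(x)\|_F$.

**Corollary 4.4 (Coherence).** *Let $x\in\{\pm1\}^d$ and $0<\theta\le1/(2L)$, and let $\alpha$ be large. With overwhelming probability, every $y$ with $\|y-x\|_\infty\le\theta$ and angle at least $\theta/2$ from $x$ satisfies*
$$d_M^2=\frac{2CH}{n}\Bigl(1+O\bigl(\sqrt{L\theta}+C^{-1/2}\bigr)\Bigr),$$
*with an absolute implied constant.*

For small $L\theta$ and large $C$, therefore, $A\approx n\,d_\Psi^2/(2CH)$ for every attack. At fixed $d_\Psi$, coherence is inversely proportional to the Hamming distance. This is the dependence tested in the pilot experiment of Armenta (2026).

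The conjecture there also proposes that iterative attacks cross fewer walls. In this model, Proposition 4.2 shows that all perturbations at a given angle have nearly the same $H$. At a given angle, the leading-order differences in coherence come from $d_\Psi$.

## 5 Limitations

| Limitation | Consequence |
|---|---|
| **(L1)** Random, fully connected, bias-free networks. | Corollary 3.4 allows limited training. Nothing is proved about fully trained convolutional networks. |
| **(L2)** Existence only. | We do not show that a forgery can be found efficiently. The lower bound holds against adversaries of unlimited power. |
| **(L3)** Constants and order of limits. | The ratio $\alpha=n/d$ is chosen after depth, precision and number of classes, and then $d\to\infty$. Neither $\alpha$ nor $a,b$ is optimized. |
| **(L4)** The lower bound fixes its target in advance. | Some such restriction is necessary, since $J_k(x)$ is itself attained. |
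| **(L5)** The mechanism conjecture is addressed in part. | Corollary 4.4 concerns fixed $d_\Psi$. We do not compute a rank correlation at fixed input distance. |

## 6 Conclusion

In a deep random ReLU network, the inputs within $O(1/L)$ of a given one, and with exactly its logits, display every admissible saliency map of bounded norm to any fixed precision. They also display every such pair of maps. From the third row on, the radius grows as $\eta^{-(k-2)}$. This gives a provable reason to keep the rows of a knowledge matrix together: any one of them can be dictated by an adversary, while a large collection of them cannot.

## Appendix A. Proofs

### A.1 Preliminaries

The letter $K$ denotes constants depending at most on $k$ and $\tau$. Constants $K_*$ may depend on every fixed parameter except $\alpha$.

A quantity is *negligible*, written $\epsilon_\alpha$, if it is at most $\alpha^{-c}$ for all large $\alpha$ and then all large $d$, with $c>0$ independent of $\alpha$ and $d$. Negligible quantities stay negligible under sums, positive powers, and multiplication by $K_*$ or by $\log\alpha$. The notation $o(1)$ refers to $d\to\infty$. We write $\hat y=y/\|y\|$.

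We use the following standard facts. For the first four see Ledoux and Talagrand (1991) and Vershynin (2018).

- **Concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.
- **Isoperimetry.** If an event has Gaussian measure at least $p>0$, its enlargement by the Cameron–Martin ball of radius $r\ge r_p$ has measure at least $1-e^{-(r-r_p)^2/2}$. Here $r_p$ depends only on $p$.
- **Dudley's bound.** The expected supremum of a centered Gaussian process is at most an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N$ is the covering number in its $L^2$ metric.
- **Operator norms.** An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.
- **Chaos bound** (Krahmer et al., 2014, Theorem 3.1). Let a set of matrices $G$ have Frobenius radius $r_F$, operator radius $r_o$, and Dudley integral $\Gamma$ in operator norm. For a standard Gaussian vector $g$ and absolute constants $K_0,c_0$,
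$$\sup_G\bigl|\|Gg\|^2-\|G\|_F^2\bigr|\le K_0(\Gamma^2+\Gamma r_F+r_or_F)+t$$
outside probability $2\exp\bigl(-c_0\min\{t^2/(r_o^2(\Gamma+r_F)^2),\,t/r_o^2\}\bigr)$.

**Lemma A.1 (Comparison).** *Let $f$ be a nested expression of depth $p$ in maxima and minima, each with at most $N\ge2$ arguments, whose leaves are coordinates plus constants. Let $X,X'$ be centered Gaussian vectors whose covariances differ entrywise by at most $\varepsilon$. Then*
$$|\mathbb Ef(X)-\mathbb Ef(X')|\le3p\sqrt{\varepsilon\log N}.$$

*Proof.* Replace each maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$, and each minimum by the same expression with $-\beta$. This changes $f$ by at most $p\beta^{-1}\log N$.

At a node with arguments $f_i$ and softmax weights $\pi_i$, the gradient $v=\sum\pi_i\nabla f_i$ is a probability vector. The Hessian is
$$\sum\pi_i\nabla^2f_i\pm\beta\Bigl(\sum\pi_i\nabla f_i\nabla f_i^\top-vv^\top\Bigr).$$
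By induction, the entries of the final Hessian have absolute sum at most $2p\beta$. Gaussian integration by parts along $\sqrt tX+\sqrt{1-t}X'$, with $X,X'$ independent, bounds the difference of the smoothed expectations by $p\beta\varepsilon$. Take $\beta=\sqrt{\log N/\varepsilon}$. ∎

### A.2 Proof of Lemma 4.1 (the limiting geometry)

Set $\Phi_0(y)=y$ and $\Phi_\ell=\sqrt2\,\mathrm{ReLU}(\mathcal G_\ell\Phi_{\ell-1})$, where $\mathcal G_\ell$ is a linear isometry onto a space of centered Gaussian variables. The formula of Cho and Saul (2009) gives the stated kernel for $\Phi=\Phi_L$.

If a curve of centered Gaussian variables $Z(t)$ has $L^2$ derivative $\dot Z$ and $Z\ne0$ almost surely, then $\mathrm{ReLU}(Z(t))$ has $L^2$ derivative $1_{Z>0}\dot Z$, by dominated convergence. Symmetry gives $2\mathbb E[1_{Z>0}\dot Z^2]=\mathbb E\dot Z^2$. So $V_\infty(y)$ exists and is an isometry.

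With $q=\cos\varphi\in(-1,1)$, differentiating the kernel gives
$$\Sigma(y,y')=F'(q)I+\bigl(F(q)-qF'(q)\bigr)\hat y\hat y'^\top+F''(q)(\hat y'-q\hat y)(\hat y-q\hat y')^\top .$$
The Taylor coefficients of $\kappa$ are nonnegative, since $\kappa'(q)=\frac12+\frac1\pi\arcsin q$ and $\kappa(0)>0$. Hence so are those of $F$. Also $F(1)=F'(1)=1$. For $0\le q<1$ it follows that
$$0\le F-qF'=\int_q^1tF''(t)\,dt\le1-\xi,\qquad (1-q^2)F''(q)\le2(1-\xi).$$
Thus $\|\Sigma-I\|_{\rm op}\le4(1-\xi)$, and $\|V_\infty(y)-V_\infty(y')\|_{\rm op}^2\le8(1-\xi)$.

Since $\kappa'$ is increasing and at most one,
$$\kappa'(q)(1-q)\le1-\kappa(q)\le1-q.$$
The second inequality gives $\varphi_\ell\le\varphi$, so $\xi\ge1-L\varphi/\pi$. This proves the last bound of (1) for $\varphi\le\pi/2$. For larger angles the trivial bound $4$ suffices.

The first inequality gives $1-\cos\varphi_\ell\ge\xi\,(1-\cos\varphi)$, and hence $\varphi_\ell\ge2\varphi\sqrt\xi/\pi$. Therefore $\xi\le\exp(-2L\varphi\sqrt\xi/\pi^2)$. For $\xi>0$ this yields
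$$L\varphi/\pi^2\le\xi^{-1/2}\log\xi^{-1/2}\le\xi^{-1}-1.\qquad∎$$

### A.3 Proof of Proposition 4.2 (finite width)

Once the earlier masks are fixed, the pre-activations of a layer are $n$ linear forms on $\mathbb R^d$. By Sauer's lemma they produce at most $(en/d)^d$ masks. This proves the count.

The remaining quantities depend only on directions, so we work on the unit sphere. We may assume $\|W_\ell\|_{\rm op}\le5$. Let $V_\ell$ be the masked product up to layer $\ell$.

*On a net.* Take $y,y'$ in a $1/\alpha$-net of the sphere and $u,u'$ in a $1/4$-net. There are at most $(K_*\alpha)^{2d}$ choices. Let $\Gamma_\ell$ be the Gram matrix of
$$h_\ell(y),\quad h_\ell(y'),\quad V_\ell(y)u,\quad V_\ell(y')u'.$$
Given the earlier layers, $\Gamma_{\ell+1}$ is an average of $n$ independent matrices $2vv^\top$, where
$$v=(Z_+,\ Z'_+,\ 1_{Z>0}\dot Z,\ 1_{Z'>0}\dot Z'),\qquad (Z,Z',\dot Z,\dot Z')\sim N(0,\Gamma_\ell).$$
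When $\Gamma_\ell$ is bounded, Bernstein's inequality puts this average within $\alpha^{-1/4}$ of its mean, outside probability $K_*e^{-\sqrt\alpha\,d/K_*}$. The same holds for $H_{\ell+1}/n$, whose conditional mean is the angle between $h_\ell(y)$ and $h_\ell(y')$ divided by $\pi$. For large $\alpha$ these bounds survive the union over the nets.

Both means are $1/4$-Hölder functions of $\Gamma_\ell$, on bounded sets where its first two diagonal entries exceed $1/2$. To see this, couple two Gaussian vectors through the square roots of their covariances $\Gamma,\Gamma'$. Their $L^2$ distance is $O(\|\Gamma-\Gamma'\|^{1/2})$, and so is the probability that the sign of $Z$ or $Z'$ differs. Then apply Cauchy–Schwarz.

The recursion of the means is the recursion that defines $\Phi_\ell$ and its derivative. Induction on $\ell$ gives both estimates on the net.

*Off the net.* Let $\|y'-y\|\le1/\alpha$ with $y$ in the net. By Chernoff's bound, simultaneously over the net, at most $K_*n\alpha^{-1/2}$ pre-activations at $y$ have modulus below $(\alpha n)^{-1/2}$. The pre-activation vectors at $y$ and $y'$ differ by at most $5^L/\alpha$. So at most $25^Ln/\alpha$ coordinates move by $(\alpha n)^{-1/2}$ or more. Hence each mask changes in at most $m=\lceil K_*n\alpha^{-1/2}\rceil$ places.

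Given the earlier layers, $W_\ell V_{\ell-1}(y)$ has independent Gaussian rows with covariance at most $K_*I/n$. A union bound over the net and over sets of $m$ rows shows that every such submatrix has norm at most $K_*\alpha^{-1/4}\sqrt{\log\alpha}$.

Now telescope $V(y')-V(y)$. Its $\ell$-th term is
$$(D_\ell(y')-D_\ell(y))\,W_\ell V_{\ell-1}(y),$$
multiplied on the left by a matrix of norm at most $5^L$. So $\|V(y')-V(y)\|_{\rm op}$ is negligible. The limiting quantities also change negligibly, by (1) and the triangle inequality for angles. ∎

From now on, statements about $J$ are conditional on hidden weights satisfying Proposition 4.2. Then $J$ is a Gaussian field in $B$. The singular values of $V(y)$ are $1\pm\epsilon_\alpha$, and
$$\|V(y)-V(y')\|_{\rm op}\le\sqrt{3L\varphi}+\epsilon_\alpha. \tag{2}$$
Let $J_\infty$ be the continuous Gaussian field with $C$ independent rows of covariance $\Sigma(y,y')/d$.

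### A.4 Oscillation of the Jacobian

**Lemma A.2.** *Let $\mathcal U$ be the set of inputs within angle $\varphi$ of $y_0$. Let $\mathcal N(t)$ be the covering number of $V(\mathcal U)$ in operator norm. Then*
$$d^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt\le K_0\sqrt{\log(1+L\varphi)}+\epsilon_\alpha \tag{3}$$
*with $K_0$ absolute, and*
$$\mathbb E\sup_{y\in\mathcal U}\|J_k(y)-J_k(y_0)\|_F\le K\sqrt{L\varphi}+\epsilon_\alpha. \tag{4}$$
*Given a negligible $r$, with overwhelming probability $\sup_y\|J(y)\|_F\le K_*$, and $\|J(y)-J(y')\|_F$ is negligible uniformly over all pairs at angle at most $r$. The same statements hold for $J_\infty$.*

*Proof.* By (2), $V(\mathcal U)$ has radius $\Delta\le K_0\min(1,\sqrt{L\varphi})+\epsilon_\alpha$. For $t$ above a negligible threshold, covering a spherical cap gives
$$\mathcal N(t)\le(1+K_0L\varphi/t^2)^d.$$
Below that threshold use $\mathcal N(t)\le(en/d)^{Ld}$. Integration gives (3). For $V_\infty$ no threshold is needed.

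For one row $B_c$, apply Dudley's bound to
$$d^{-1/2}B_c(V(y)-V(y_0))u,\qquad y\in\mathcal U,\quad\|u\|=1.$$
Covering the variable $u$ adds $O(\Delta)$ to the normalized integral. This proves (4). Taking $\varphi=\pi$ and all $C$ rows bounds $\sup\|J\|_F$.

For the last claim we may assume $r\ge1/\alpha$. Choose at most $(K_*\alpha)^d$ caps of radius $2r$ such that each pair at angle at most $r$ lies in one of them. The oscillation on a cap has negligible mean and is $\epsilon_\alpha/\sqrt d$-Lipschitz in the underlying Gaussian vector. Concentration and a union bound finish the proof. ∎

### A.5 Proof of Theorem 3.2(ii) (no forgery below the radius)

First suppose $\theta\le a_0/L$, for a small constant $a_0=a_0(k)$. We have $\mathbb E\|J_k(x)-T\|_F^2\ge1-\epsilon_\alpha$, so $\|J_k(x)-T\|_F\ge0.9$ with overwhelming probability. By (4) and concentration, $J_k$ moves by at most $1/4$ within angle $2\theta$. This proves the claim in this range, which covers $k\le2$.

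Now let $k\ge3$ and $\theta>a_0/L$. Cover the relevant directions by at most $(KL\theta/\eta^2)^d$ caps of radius $\eta^2/(100L)$. On a cap with center $y_0$, (2) gives $\|V(y)-V(y_0)\|_{\rm op}\le\eta/5$.

Let $\Pi$ be the projection onto the range of $V(y_0)$, and let $\Gamma(y)=V(y_0)^+V(y)$, using the pseudoinverse. Then
$$J_k(y)=J_k(y_0)\Gamma(y)+E(y),\qquad E(y)=d^{-1/2}B_k(I-\Pi)(V(y)-V(y_0)),$$
where $B_k$ consists of the first $k$ rows of $B$. We have $\|\Gamma(y)-I\|_{\rm op}\le\eta/2$, and the field $E$ is independent of $J_k(y_0)$.

Put $S=\sup_y\|E(y)\|_F$ over the cap. Projection decreases distances, so the proof of (4) gives $\mathbb ES\le K\eta$. Also $S$ is $\eta/\sqrt d$-Lipschitz in $B$. Hence $(\mathbb ES^{kd})^{1/(kd)}\le K\eta$.

If $\|J_k(y)-T\|_F\le\eta$ somewhere on the cap, then
$$\|J_k(y_0)-T\|_F\le2(\eta+S+\tau\eta).$$
The Gaussian vector $J_k(y_0)$ has dimension $kd$ and covariance at least $I/(2d)$. So it lies in a given ball of radius $t$ with probability at most $(Kt)^{kd}$. By independence, the cap contains a match with probability at most $(K\eta)^{kd}$.

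Summing over the caps gives $(KL\theta\eta^{k-2})^d$. This is at most $e^{-d}$ when $a$ is small. ∎

### A.6 Forging the limiting field

To restore the logits later by a small $\ell_\infty$ step, we need the Jacobian to be spread over the pixels. For a matrix $X$ with $d$ columns, put
$$\lambda(X)=d^{-1/2}\min_{\|w\|=1}\|w^\top X\|_1 .$$

Noise creates this spread. Let $X$ have bounded norm and a bounded number of rows. Let $\Xi$ have independent $N(0,\sigma^2P/d)$ rows on an index set $I$ and zero rows elsewhere, where $\sigma$ is bounded and $P$ is a projection of corank at most two. With probability tending to one, all unit vectors $w$ satisfy
$$d^{-1/2}\|w^\top(X+\Xi)\|_1\ge\max\Bigl\{d^{-1/2}\|w^\top X\|_1,\ \tfrac34\sigma\|w_I\|\Bigr\}-o(1). \tag{5}$$
Indeed, by convexity and symmetry, $\mathbb E\|w^\top(X+\Xi)\|_1$ is at least both $\|w^\top X\|_1$ and $\mathbb E\|w^\top\Xi\|_1$. The latter equals $(\sqrt{2/\pi}+o(1))\sigma\|w_I\|\sqrt d$. Concentration and a net in $w$ give (5).

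Set $s=\eta/(30\sqrt C)$. For $X\in\mathbb R^{C\times d}$ with first $k$ rows $X_k$, define the defect
$$e(X,T,y)=\max\bigl\{\|X_k-T\|_F-\eta,\ \ \|X\hat y\|,\ \ s-\lambda(X)\bigr\}.$$
It is nonnegative and $1$-Lipschitz in $X$.

**Proposition A.3.** *There is $K=K(k,\tau)$ with the following property. Suppose $0<\eta\le1/2$ and $K\eta^{-(k-2)_+}/L\le\theta\le1$. Fix $0<\gamma\le\eta/3$ and $\Lambda>0$. Let $\mathcal T$ be a set of at most $e^{\Lambda d}$ targets satisfying*
$$Tx=0,\qquad\|T\|_F\le\tau,\qquad\lambda(T)\ge3\eta.$$
*With probability tending to one, each $T\in\mathcal T$ has an input $y$ with $\|y-x\|_\infty\le\theta/2$ and $e(J_\infty(y),T,y)\le4\gamma$.*

*Proof.* We remove the long-range part of the field and show by a second moment that what remains has many solutions. We then use their near-orthogonality to amplify the probability.

**Step 1: candidate inputs.** Put $r=\theta/12$ and $R=Lr/\pi^2$. By hypothesis, we may take $R\,\eta^{(k-2)_+}$ larger than any constant depending on $k$ and $\tau$. Let
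$$\mathcal S=\{x+\delta:\ \delta\perp x,\ \|\delta\|=r\sqrt d\}.$$

Take $U$ uniform on $[-1,1]^d$, and let $U^\perp$ be its projection onto $x^\perp$. Condition on $|U\cdot\hat x|\le2$ and $\|U^\perp\|\ge\sqrt d/2$, an event of probability at least $1/2$ for large $d$. Let $\nu$ be the law of $x+r\sqrt d\,U^\perp/\|U^\perp\|$. On its support, $\|\delta\|_\infty\le6r=\theta/2$.

For a unit vector $v\perp x$,
$$\nu(|\hat\delta\cdot v|\ge t)\le4e^{-t^2d/8},\qquad \nu\Bigl(\sqrt{1-|\hat\delta\cdot v|}\le w\Bigr)\le(Kw)^{d-2}. \tag{6}$$
The first bound is Hoeffding's inequality. For the second, the density of $U$ is at most $K^d$ times the uniform density on the ball of radius $\sqrt d$. Under that uniform law, $\hat\delta$ is uniform on a sphere of dimension $d-2$.

For $y,y'\in\mathcal S$, write $q=\hat\delta\cdot\hat\delta'$ and $w=\sqrt{1-|q|}$.

**Step 2: splitting the field.** For general inputs write $y=(y\cdot\hat x)\hat x+\delta$. Expand the kernel of $\Phi$ using the Taylor series of $F$ and the binomial theorem. Each term has the form $f(y)f(y')(\delta\cdot\delta')^j$, where $f$ depends only on $y\cdot\hat x$ and $\|y\|$. Each is therefore a positive semidefinite kernel, and $\Phi$ is isometric to the orthogonal sum of their feature maps.

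Group the terms into $j\le3$ and $j\ge4$. This gives a sum of independent continuous Gaussian fields,
$$J_\infty=J^{\rm lo}+J^{\rm hi}.$$
Write $V^{\rm hi}$ for the derivative of the second group of features, and $\Sigma^{\rm hi}(y,y')=V^{\rm hi}(y)^*V^{\rm hi}(y')$.

Define
$$\chi(q)=F'\Bigl(\frac{1+r^2q}{1+r^2}\Bigr)=\sum_{i\ge0}\beta_iq^i,\qquad \zeta(q)=\sum_{i\ge3}\beta_iq^i,\qquad \sigma^2=\zeta(1).$$
Here $\beta_i\ge0$ and $\sum\beta_i=1$.

Let $P_y$ be the projection onto $E_y=\{x,\delta\}^\perp$, and put $Q_y=I-P_y$. The functions $f$ have zero derivative along $E_y$. So for $u\in E_y$, $u'\in E_{y'}$ and $|q|<1$,
$$u^\top\Sigma^{\rm hi}(y,y')u'=\zeta(q)\,u\cdot u'+\zeta'(q)(u\cdot\hat\delta')(\hat\delta\cdot u'). \tag{7}$$
Likewise, the rows of $J^{\rm hi}(y)P_y$ have covariance $\sigma^2P_y/d$. They are independent of $J^{\rm hi}(y)Q_y$, by invariance under orthogonal maps of $E_y$.

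Points of $\mathcal S$ with overlap $q$ are at angle at least $r\sqrt{1-q}$. So (1) gives
$$\chi(q)\le\frac1{1+R\sqrt{1-q}}.$$
In particular $\beta_0+\beta_1+\beta_2\le4\chi(1/2)\le6/R$. For $R\ge48$ we get $\sigma^2\ge1/2$ and
$$\sigma^2-|\zeta(q)|\ge\frac{Rw}{1+Rw}-\frac{12w^2}{R}\ge\frac14\min(1,Rw). \tag{8}$$

For fixed $w_0\in(0,1/2)$ and $w\ge w_0$, comparing the series term by term gives
$$|\zeta(q)|+|\zeta'(q)|\le K_{w_0}\,q^2\,\chi(1-w_0^2/2)\le K'_{w_0}\,q^2/R, \tag{9}$$
with constants depending only on $w_0$.

**Step 3: the first moment.** Call $y$ *good* if every row of $J^{\rm lo}(y)$ has norm at most $2$ and $\|J^{\rm lo}(y)Q_y\|_F\le\gamma$. These rows have covariance at most $I/d$. So by Fubini and Markov, with probability tending to one the good points have $\nu$-measure at least $3/4$.

Condition on such a $J^{\rm lo}$ and fix $T\in\mathcal T$. All estimates below are uniform in both. By (6), the set $\mathcal S_T$ of good points with $\|TQ_y\|_F\le\gamma$ has measure at least $1/2$.

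For $y\in\mathcal S_T$ put $X_y=J_k^{\rm hi}(y)P_y$, and define
$$\mathcal A_y=\bigl\{\|X_y-(T-J_k^{\rm lo}(y))P_y\|_F\le\eta\bigr\},\qquad p_y=\mathbb P(\mathcal A_y).$$
This event asks an isotropic Gaussian of dimension $k(d-2)$ and variance $\sigma^2/d$ to lie in a ball whose center has norm at most $K$. Multiplying the minimum density by the volume gives
$$p_y\ge(\eta/K)^{k(d-2)}. \tag{10}$$

Let $\mathcal B_y=\mathcal A_y\cap\{e(J_\infty(y),T,y)\le3\gamma\}$. We claim that $\mathbb P(\mathcal B_y\mid\mathcal A_y)\to1$.

By independence, $\|J^{\rm hi}(y)Q_y\|_F\le\gamma$ with conditional probability tending to one. Then $\|J_\infty(y)\hat y\|\le2\gamma$, and the first $k$ rows are within $\eta+3\gamma\le2\eta$ of $T$. In particular these rows have $\lambda\ge\eta$.

Apply (5), taking for $\Xi$ the remaining rows of $J^{\rm hi}(y)P_y$. For a unit vector $v=(v_1,v_2)\in\mathbb R^k\times\mathbb R^{C-k}$ it gives
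$$d^{-1/2}\|v^\top J_\infty(y)\|_1\ge\max\bigl\{\eta\|v_1\|-3\sqrt C\|v_2\|,\ \|v_2\|/2\bigr\}-o(1)\ge s.$$
For the last inequality, distinguish whether $\|v_2\|$ exceeds $\eta/(12\sqrt C)$. This proves the claim.

Consequently the random measure
$$\mu(dy)=1_{\mathcal S_T}(y)\,1_{\mathcal B_y}\,p_y^{-1}\,\nu(dy)$$
has expected mass at least $1/4$.

**Step 4: the second moment.** For $y,y'\in\mathcal S_T$ put
$$\varrho(y,y')=\frac{\mathbb P(\mathcal A_y\cap\mathcal A_{y'})}{p_yp_{y'}}.$$

*Close pairs, $0<w<w_0$.* Consider the components of $X_{y'}$ along $E_y\cap E_{y'}$. There are $k(d-3)$ of them. By (7) and (8), given $X_y$ they are independent, with variance
$$\frac{\sigma^2-\zeta(q)^2/\sigma^2}{d}\ge\frac{\min(1,Rw)}{4d}.$$
Therefore
$$\mathbb P(\mathcal A_{y'}\mid X_y)\le\min\Bigl\{1,\frac{K\eta}{\sqrt{\min(1,Rw)}}\Bigr\}^{k(d-3)}.$$
Put $g(w)=\max\{\eta^2,\min(1,Rw)\}$. Together with (10), this gives
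$$\varrho\le\eta^{-k}K^d\,g(w)^{-k(d-3)/2}.$$

Sum over dyadic shells with endpoints $w_j=2^{-j}w_0$, using (6). The integral of $\varrho$ over close pairs is at most
$$\eta^{-k}K^d\sum_{j\ge0}w_j\bigl(w_j\,g(w_j)^{-k/2}\bigr)^{d-3}.$$
Checking the three ranges separated by $\eta^2/R$ and $1/R$ shows that, for $w\le w_0$,
$$w\,g(w)^{-k/2}\le\max\Bigl\{w_0,\ \frac{\eta^{-(k-2)_+}}R\Bigr\}.$$
This is where the threshold at two rows enters. Choose $w_0$ small in terms of $k$ and $\tau$, and then take $R\eta^{(k-2)_+}$ large. The integral over close pairs is then $o(1)$.

*Distant pairs, $w\ge w_0$.* For two standard normal variables with correlation $\rho\in[0,1)$, the ratio of the joint density to the product density at $(z,z')$ is at most
$$(1-\rho^2)^{-1/2}\exp\bigl(\rho(z^2+z'^2)/2\bigr).$$
Diagonalize the cross-covariance of $X_y$ and $X_{y'}$ by a singular value decomposition. By (7) and (9), all resulting correlations are at most $Kq^2/R$. On $\mathcal A_y\cap\mathcal A_{y'}$, both standardized vectors have squared norm at most $Kd$. Hence, for large $R$,
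$$\varrho\le\exp(Kdq^2/R)\le\exp(dq^2/16).$$

Combining the two ranges with (6), for each fixed $t\ge0$ we obtain
$$\mathbb E\,(\mu\otimes\mu)(|q|\ge t)\le Ke^{-t^2d/32}+o(1). \tag{11}$$

At $t=0$, the Paley–Zygmund inequality shows that $\mu(\mathcal S)\ge1/8$ with probability bounded below. Fix an integer $m$ and $t>0$. By (11) and Markov's inequality, the event
$$\mathcal E=\Bigl\{\mu(\mathcal S)\ge\tfrac18,\quad(\mu\otimes\mu)(|q|\ge t)<\tfrac1{64m^2}\Bigr\}$$
also has probability bounded below.

On $\mathcal E$, sample $m$ independent points from $\mu/\mu(\mathcal S)$. With positive probability all their pairwise overlaps are below $t$ in modulus. So on $\mathcal E$ there exist $y_1,\dots,y_m$ in the support of $\nu$ with such overlaps, each with defect at most $3\gamma$.

**Step 5: all targets at once.** At $q=0$ the entire matrix $\Sigma^{\rm hi}(y,y')$ vanishes, since its kernel contains only powers $(\delta\cdot\delta')^j$ with $j\ge4$.

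Off the span of $x,\delta,\delta'$, this matrix equals $\zeta(q)I$. On that span it is a $3\times3$ matrix that is continuous in $q$ and, by homogeneity, independent of $d$. So we can choose $t>0$, independently of $d$, such that
$$|q|<t\quad\Longrightarrow\quad\|\Sigma^{\rm hi}(y,y')\|_{\rm op}\le1/m.$$
The block matrix $(\Sigma^{\rm hi}(y_i,y_j))_{i,j\le m}$ then has norm at most $2$.

Apply isoperimetry to $\mathcal E$. Outside probability $e^{-(\Lambda+1)d}$, the field $J^{\rm hi}$ is the sum of a field in $\mathcal E$ and a shift $\Theta$ with rows
$$\Theta_c(y)=d^{-1/2}V^{\rm hi}(y)^*v_c,\qquad\sum_c\|v_c\|^2\le4(\Lambda+1)d.$$
At the $m$ points belonging to the field in $\mathcal E$, the block bound gives
$$\sum_{i=1}^m\|\Theta(y_i)\|_F^2\le8(\Lambda+1).$$
Take $m\ge8(\Lambda+1)/\gamma^2$. The shift is then at most $\gamma$ at one of these points, so the actual field has defect at most $4\gamma$ there. A union bound over $\mathcal T$ completes the proof. ∎

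### A.7 Proof of Theorem 3.2(i) (forgeries above the radius)

Let $\eta_0$ be the required precision, and put $\eta=\eta_0/(20\sqrt k)$.

*Preparing the target.* Remove from an admissible target its component along $x$. This costs at most $\eta_0/2$. Next apply (5) with $\sigma=5\eta$ and $P$ the projection onto $x^\perp$. It shows that some further change of norm at most $6\eta\sqrt k$ gives a matrix with
$$Tx=0,\qquad\lambda(T)\ge3\eta,\qquad\|T\|_F\le\tau+1.$$
Let $\mathcal T$ be a $1/\alpha$-net inside the set of such matrices. Let $\mathcal Y$ be an angular $1/\alpha$-net inside the cube $\|y-x\|_\infty\le\theta/2$. Both have at most $\alpha^{K_*d}$ elements.

*Transfer to finite width.* Define
$$Z(J)=\max_{T\in\mathcal T}\min_{y\in\mathcal Y}e(J(y),T,y).$$
For large enough $b$, Proposition A.3 applies with $\tau+1$ and $\gamma=1/\alpha$. Together with Lemma A.2, it shows that $Z(J_\infty)$ is negligible with probability tending to one. Since $Z$ is $O(d^{-1/2})$-Lipschitz in the underlying Gaussian vector, $\mathbb EZ(J_\infty)$ is negligible too.

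Write the two norms in the defect as maxima over unit vectors, and write
$$s-\lambda(X)=\max_{\|w\|=1}\ \min_{u\in\{\pm1\}^d}\bigl(s-d^{-1/2}w^\top Xu\bigr).$$
Restricting the unit vectors to $1/\alpha$-nets changes the expectations negligibly, by (4).

Now $Z$ is a nested expression of depth four, with at most $\alpha^{K_*d}$ arguments at each node. Its leaves are constants plus variables $\langle U,J(y)\rangle$ with $\|U\|_F=1$. By Proposition 4.2, their covariances under $J$ and under $J_\infty$ differ by at most $\epsilon_\alpha/d$. Lemma A.1 gives
$$|\mathbb EZ(J)-\mathbb EZ(J_\infty)|\le K_*\sqrt{\epsilon_\alpha\log\alpha}+\epsilon_\alpha .$$
By concentration, $Z(J)$ is negligible with overwhelming probability.

*Restoring the logits.* For $T\in\mathcal T$, choose $y_0\in\mathcal Y$ with negligible defect and put $X=J(y_0)$. Then
$$\|X_k-T\|_F\le\eta+\epsilon_\alpha,\qquad\lambda(X)\ge s/2,\qquad\|\Psi(y_0)\|=\|Xy_0\|\le\epsilon_\alpha\sqrt d.$$
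The vector $\Psi(x)$ is Gaussian with bounded covariance, so $\|\Psi(x)\|\le\sqrt d/\alpha$ with overwhelming probability. Thus there is a deterministic negligible $r>0$ such that, for all targets,
$$\frac{4\|\Psi(x)-\Psi(y_0)\|}{s\sqrt d}\le r.$$
By Lemma A.2, $\|J(y)-X\|_F$ is negligible on the cube $\|y-y_0\|_\infty\le2r$. In particular it is at most $s/4$ there.

The convex set $X[-1,1]^d$ has support function $w\mapsto\|w^\top X\|_1$. So it contains the Euclidean ball of radius $s\sqrt d/2$. We can therefore define $y_{j+1}=y_j+u_j$ with
$$Xu_j=\Psi(x)-\Psi(y_j),\qquad\|u_j\|_\infty\le\frac{2\|\Psi(x)-\Psi(y_j)\|}{s\sqrt d}.$$
Along a segment, the masks are constant on each of finitely many intervals, and $\Psi(y)=J(y)y$. Hence
$$\Psi(y_j+u_j)-\Psi(y_j)=\int_0^1J(y_j+tu_j)u_j\,dt.$$
As long as the iterates stay in the cube, it follows that
$$\|\Psi(x)-\Psi(y_{j+1})\|\le\frac s4\|u_j\|\le\frac12\|\Psi(x)-\Psi(y_j)\|.$$
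By induction $\sum_j\|u_j\|_\infty\le r$, so the iterates do stay in the cube. They converge to a point $y$ with $\Psi(y)=\Psi(x)$.

For large $\alpha$ we have $\|y-x\|_\infty\le\theta/2+r\le\theta$. On a neighborhood of $y$, the distance from $J_k$ to the original target is at most
$$\eta_0/2+6\eta\sqrt k+\eta+\epsilon_\alpha<\eta_0.\qquad∎$$

### A.8 Proofs of Corollaries 3.3 and 3.4

The rows of $J_k(x')$ are Gaussian with covariance at most $2I/d$. So with overwhelming probability this matrix is admissible and has norm at most $2\sqrt k$. Theorem 3.2(i) holds for all such targets simultaneously, which gives Corollary 3.3.

For Corollary 3.4, Jensen's inequality bounds the normalizing constant below by $e^{-m\bar\ell}$. The losses are nonnegative, so the reweighted law has density at most $e^{m\bar\ell}$. An exceptional event of probability $e^{-c'd}$ therefore has probability at most $e^{-c'd/2}$ when $m\bar\ell\le c'd/2$. ∎

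### A.9 Proofs of Theorem 4.3 and Corollary 4.4

Write $J(y)-J(x)$ as the image of $B$ under the linear map
$$G_y=d^{-1/2}I_C\otimes(V(y)-V(x))^\top,$$
and put $t=\log(1+L\theta)$. By (2) and (3), for large $\alpha$ this family has
$$r_o\le3/\sqrt d,\qquad r_F\le K_0\sqrt{Ct},\qquad\Gamma\le K_0\sqrt t.$$
The chaos bound gives, with overwhelming probability,
$$\sup_y\bigl|\|J(y)-J(x)\|_F^2-\|G_y\|_F^2\bigr|\le K_0'\,t\sqrt C.$$

By Lemma 4.1 and Proposition 4.2, $\|G_y\|_F^2/(2C)$ is within a negligible error of $1-\xi(\varphi)$. It is therefore within a negligible error of $1-\prod_\ell(1-H_\ell/n)$. For large $\alpha$ this error is at most $t/\sqrt C$, which proves the first inequality.

The process $\langle J(y),T\rangle$ has $L^2$ increments at most $d^{-1/2}\|V(y)-V(y')\|_{\rm op}$. The second inequality follows from (3), Dudley's bound and concentration.

For the corollary, the angle lies in $[\theta/2,2\theta]$. By (1) and Proposition 4.2, $H/n$ is comparable to $L\theta$, and
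$$1-\prod_\ell(1-H_\ell/n)=\frac Hn\bigl(1+O(L\theta)\bigr).$$
The theorem then gives
$$\|J(y)-J(x)\|_F^2=\frac{2CH}n\bigl(1+O(L\theta+C^{-1/2})\bigr).$$
Finally,
$$\mathrm M(y)-\mathrm M(x)=\bigl[\,(J(y)-J(x))\,\mathrm{diag}(x)+J(y)\,\mathrm{diag}(y-x)\ \big|\ 0\,\bigr].$$
The matrix $\mathrm{diag}(x)$ is orthogonal. The second summand has norm $O(\theta\sqrt C)$, which is $O(\sqrt{\theta/L})$ relative to $\sqrt{CH/n}$. ∎
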